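# O-minimality of Kurepa's function and of sums of positive hypergeometric terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Kurepa's function on $[0,\infty)$ is definable in an o-minimal structure, together with $\exp$, $\Gamma$ on $(0,\infty)$ and the restricted analytic functions. Hence every inequality in one variable built from these functions holds on a finite union of points and intervals. The same structure defines, near $+\infty$, an indefinite sum of every eventually positive hypergeometric term. For a fixed positive argument, it also defines the incomplete gamma function and the modified Bessel function of the second kind as functions of the real order. We show that Kurepa's function lies outside the Pfaffian closure of the real field with multisummable series. The main tool is a Watson lemma which allows factorially small poles on the ray of summation.

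In this article we ask whether a formula built from Kurepa's function can oscillate, a question suggested by the method for proving inequalities studied in [2].

## 1. Mathematical foundations: an o-minimal structure for functions with small poles

The method of [10], [2] proves $f\ge0$ on a segment by dividing out the zeros at the end-points and applying the Remez algorithm to the quotient. It needs a definite order of vanishing at the end-points and control of the extremes of the error. The article [2] points to Wang's undecidability theorem [19] as an obstacle, and that theorem rests on the oscillation of the sine. The non-elementary example treated in [2] is Kurepa's function [8]

$$K(x)=\int_0^\infty e^{-t}\,\frac{t^x-1}{t-1}\,dt,\qquad K(x+1)-K(x)=\Gamma(x+1).\tag{1}$$

It is analytic on $[0,\infty)$, so the difficulty lies at infinity. The difference equation fixes $K$ only up to a periodic function, and a nested or implicit formula might bring such a function to light.

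A set or function is *definable* from given functions if it is described by a first-order formula in these functions, $+,\cdot,<$ and real constants. Complex-valued functions are treated through their real and imaginary parts. The resulting structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [4]. It *has rational exponents* if every definable germ at $+\infty$ is zero or asymptotic to $cx^q$ with $c\ne0$, $q\in\mathbb Q$.

Van den Dries and Speissegger [5] proved the o-minimality of $\Gamma$ by using the multisummable functions of Tougeron [18]; see also the extension [14]. The series of $K/\Gamma$ shows the phenomenon known as level $1^+$ (Écalle, Immink [6]), and it is not multisummable in the positive direction. O-minimal structures for non-summable solutions of differential equations were obtained by Rolin, Sanz and Schäfke [13], which is the work closest to ours; see also [9]. A solution of Abel's functional equation is treated in the recent preprint [21].

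We recall the class of [5]. Let $\Lambda\subset[0,\infty)^n$ be finite and non-empty, $\varrho\in(1,\infty)^n$ and $\pi/2<\kappa<\pi$. For $p=0,1,\dots$ let $\Omega_p$ be the set of $w\in\mathbb C^n$ with $|w_i|<\varrho_i$ such that, for each $\mathbf k\in\Lambda$,

$$\mathbf k\cdot|\arg w|<\kappa\quad\text{or}\quad |w|^{\mathbf k}<\varrho^{\mathbf k}/(p+1).\tag{2}$$

The class $\mathcal G$ consists of the real functions $f=\sum_p f_p$ on $[0,1]^n$, where $f_p$ is holomorphic on $\Omega_p$ and $|f_p|\le Ce^{-cp}$. Throughout, $c$ and $C$ denote positive constants, and *flat* means asymptotic to the zero series.

The set $\Omega_p$ contains the polydisc of radius $c(p+1)^{-C}$ about each $w^0\in[0,1]^n$. By Cauchy's estimates $f$ is therefore a Gevrey function. For the same reason, the $p$-th partial sum has Taylor remainders $O(|w-w^0|^q)$ of every order $q$ on $\Omega_p$, uniformly in $p$. The class is closed under setting a variable equal to $0$. It contains every analytic germ, after an affine change of variables.

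We use three published results.

**(F1)** [5] The class $\mathcal G$ is closed under partial derivatives. The structure $\mathbb R_{\mathcal G}$ which it generates defines, together with $\exp$, the function $\Gamma$ on $(0,\infty)$.

**(F2)** [15, Sections 3–5] Consider algebras of $C^\infty$ functions on the open subsets of the spaces $\mathbb R^n$. Suppose that they contain the polynomials and are closed under restriction, composition, differentiation, local implicit functions and division by a coordinate when the quotient is smooth. Suppose also that their flat germs vanish. Then their restrictions to compact boxes generate an o-minimal structure with rational exponents.

**(F3)** [17] Every o-minimal structure has an o-minimal expansion, its *Pfaffian closure*, which defines $\exp$ and the antiderivatives of its $C^1$ functions of one variable. A larger structure has a larger Pfaffian closure.

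Next we introduce the new functions. For $a\in\mathbb C\setminus\{0\}$ put

$$\chi_a(u)=\pi a^u\cot\pi u\quad(a>0),\qquad \chi_a(u)=\frac{\pi(-a)^u}{\sin\pi u}\quad\text{otherwise},$$

with principal powers. Then $\chi_a(u+1)=a\chi_a(u)$, and the residue at $n\in\mathbb Z$ is $a^n$. By Euler's integral,

$$\chi_a(u)=-\,\mathrm{p.v.}\!\int_0^\infty\frac{t^u}{t-a}\,dt\qquad(-1<u<0).\tag{3}$$

Fix a set of representatives of $\mathbb R/\mathbb Q$ containing $0$. An *index* is a tuple $\nu=(a,\alpha,\beta,k)$, where $a\ne0$, $\alpha\in i\mathbb R$, $\beta$ is a representative and $k\ge0$ is an integer. We define

$$\psi_\nu(u)=\chi_a(u-\alpha)\frac{u^\beta\log^ku}{\Gamma(u)},\qquad S_\nu(u)=\sum_{n\ge1}\frac{\rho_\nu(n)}{u-n-\alpha},\qquad \phi_\nu=S_\nu-\psi_\nu,\tag{4}$$

where $\rho_\nu(n)$ is the residue of $\psi_\nu$ at $n+\alpha$. Thus $\phi_\nu$ is holomorphic for $\operatorname{Re}u>0$. With $d(u)=\min\{1,\operatorname{dist}(u,\alpha+\mathbb Z)\}$, Stirling's formula gives

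$$|\rho_\nu(n)|\le C^nn^{-n},\qquad|\psi_\nu^{(l)}(u)|\le d(u)^{-l-1}e^{C|u|}\,|u|^{-\operatorname{Re}u}\quad(|u|\ge1,\ |\arg u|\le\pi/4).\tag{5}$$

Finally, let $\omega:\mathbb R\to\mathbb R$ be analytic with period $1$. We put $\phi^\omega_\nu=\phi_\nu+\omega(u)u^\beta\log^ku/\Gamma(u)$ if $a=1$, and $\phi_\nu^\omega=\phi_\nu$ otherwise. Let $\mathbb R_\omega$ be the expansion of $\mathbb R_{\mathcal G}$ by all the functions $\phi_\nu^\omega$ on $[1,\infty)$.

**Theorem 1.1.** *For every such $\omega$, the structure $\mathbb R_\omega$ is o-minimal and has rational exponents. Hence its Pfaffian closure $\mathcal P_\omega$ is o-minimal.*

The proof is based on the next two statements.

**Proposition 1.2.** *For every index $\nu$ the following hold.*

(a) *In $|\arg u|\le\pi/4$, the function $\phi_\nu$ has a Gevrey asymptotic expansion $\hat\phi_\nu$ in powers of $1/u$. In particular, each $\phi_\nu^{(l)}(1/t)$ is a Gevrey function on $[0,1]$.*

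(b) *For each $l$ there is $c>0$ such that $S_\nu^{(l)}\sim\hat\phi_\nu^{(l)}$ uniformly as $u\to\infty$ in $\mathbb C$ subject to $d(u)\ge|u|^{-c|u|}$.*

(c) *There are finitely many functions $A_{\nu\mu},B_\nu$, holomorphic at $\infty$, such that for large $u$*

$$\phi^\omega_\nu(u+1)=\sum_\mu A_{\nu\mu}(u)\phi^\omega_\mu(u)+B_\nu(u).\tag{6}$$

**Proof.** For each $q$ we have

$$S_\nu(u)=\sum_{j<q}u^{-j-1}\sum_n\rho_\nu(n)(n+\alpha)^j+u^{-q}\sum_n\frac{\rho_\nu(n)(n+\alpha)^q}{u-n-\alpha}.$$

Where $d(u)\ge1/4$, the last sum has modulus at most $Cq!$, and $|\psi_\nu|\le Ce^{-|u|}\le Cq!\,|u|^{-q}$ in the sector. The maximum principle extends the resulting estimate for $\phi_\nu$ into the omitted discs. This gives (a).

For (b), differentiate the last sum at most $l$ times. The terms with $n\le|u|/2$ have a bounded total. The others contribute at most $C^{|u|}|u|^{(c(l+1)-1/2)|u|}$, which is bounded if $c(l+1)<1/2$.

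For (c), the definition gives $\psi_\nu(u+1)=\sum A_{\nu\mu}\psi_\mu$, where $\mu=(a,\alpha,\beta,k')$ with $k'\le k$. The terms containing $\omega$ satisfy the same relation. Hence (6) holds with $B_\nu=S_\nu(u+1)-\sum A_{\nu\mu}S_\mu$. This function has no poles near $\infty$ and is bounded there, by the maximum principle. $\square$

Let $\mathbb F=\mathbb R((1/z))$, ordered by $z\to+\infty$, and fix $\hat y\in\mathbb F^m$. A *coefficient* is a rational function of $z,y_1,\dots,y_m$ whose denominator does not vanish at $\hat y$. An *atom* is a symbol of one of two kinds:

- $f(w_1,\dots,w_n)$, where $f\in\mathcal G$ and the $w_i$ are real coefficients whose values at $\hat y$ are positive, with limits in $[0,1)$;
- $\phi_\nu^{(l)}(y_j)$, where $\hat y_j\to+\infty$ (a *$\phi$-atom*).

An *expression* $F$ is a polynomial in atoms, regarded as indeterminates, over the complex coefficients. It is *real* if it is fixed by conjugation, which acts on indices by conjugating $a$ and $\alpha$. It has derivatives $\partial F/\partial y_i$, given by the chain rule, and a formal value $\hat F\in\mathbb C((1/z))$ at $\hat y$. A *regular system* at $\hat y$ is a tuple $E$ of $m$ real expressions with $\hat E=0$ and $\det\widehat{\partial_yE}\ne0$.

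**Proposition 1.3.** *Let $E$ be a regular system at $\hat y$, and let $F$ be an expression with $\hat F=0$.*

(i) *If $\phi_\nu$ is read as $\phi_\nu^\omega$, then $E=0$ has a unique real solution germ $y(z)\sim\hat y$ at $+\infty$, and $F$ vanishes identically on it.*

(ii) *Suppose that $\hat y_i-\hat y_j\notin\mathbb Z$ for any two distinct arguments $y_i,y_j$ of $\phi$-atoms in $E,F$. If a $\phi$-atom $v$ does not occur in $E$, then $\widehat{\partial F/\partial v}=0$.*

**Proof.** The proof has four steps, each carried out in the Appendix.

**1⁰** The system is rewritten as a fixed point equation. Arguments which differ by an integer are eliminated by (6).

**2⁰** Every formal relation becomes a true identity when $\phi_\nu$ is read as $S_\nu$, in spite of the poles.

**3⁰** The residues of this identity show that the relation survives a variation of each $\phi$-atom. This gives (ii), and lets us replace $S_\nu$ by $\phi_\nu$, one argument at a time.

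**4⁰** The same variation replaces $\phi_\nu$ by $\phi_\nu^\omega$. $\square$

**Proof of Theorem 1.1.** Let $\mathcal H$ be the set of coordinates of the solution germs of all regular systems. Systems can be juxtaposed and extended by further equations. So Proposition 1.3 shows that $\mathcal H$ is a field containing $\mathbb R(z)$, and that it has no non-zero flat element.

For $\hat y\in\mathbb F^m$, let $\mathcal T(\hat y)$ be the space of $\xi\in\mathbb F^m$ such that $\sum\xi_i\,\widehat{\partial F/\partial y_i}=0$ for all real $F$ with $\hat F=0$. A regular system at $\hat y$ exists exactly when $\mathcal T(\hat y)=0$. When tuples are concatenated, a vector of the new space restricts to vectors of the old ones, and equal entries of $\hat y$ receive equal entries of $\xi$.

Call a smooth function $g$ on an open set $U\subset\mathbb R^n$ *good* if it has two properties.

(A) For each $\hat\gamma\in\mathbb F^n$ with limit in $U$, the tuple $(\hat\gamma,\hat g(\hat\gamma))$ extends to a tuple $\hat y$ such that every $\xi\in\mathcal T(\hat y)$ is determined by $\xi_1,\dots,\xi_n$ and satisfies $\xi_{n+1}=\sum_{i\le n}\widehat{\partial_ig}(\hat\gamma)\xi_i$. Here $\hat g$ is the Taylor series at the limit point.

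(B) For each $\gamma\in\mathcal H^n$ with limit in $U$, we have $g(\gamma)\in\mathcal H$.

Call $g$ *admissible* if $g$ and all its partial derivatives are good. We check (F2) for the admissible functions.

*Composition.* Rational functions are good. Compositions of good functions are good, by concatenation. The chain rule gives the same for admissible functions.

*Implicit functions.* Let $f(x,g(x))=0$, with $f$ admissible and $\partial_{n+1}f\ne0$. Apply (A) to $f$ at $(\hat\gamma,\hat g(\hat\gamma))$. The value is $0$, so $\sum_{i\le n+1}\widehat{\partial_if}\,\xi_i=0$, and this is (A) for $g$.

Now let $\gamma\in\mathcal H^n$. By (A) and concatenation, $\hat g(\hat\gamma)$ is an entry of a tuple with $\mathcal T=0$, so it is the expansion of some $\delta\in\mathcal H$. Then $f(\gamma,\delta)\in\mathcal H$ is flat and hence zero. Thus $g(\gamma)=\delta$, which is (B). The derivatives of $g$ are rational in those of $f$, taken at $(x,g(x))$, so they are good as well.

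*Division.* Let $g=f/x_1$ be smooth. Off $x_1=0$, each derivative of $g$ is a polynomial in $1/x_1$ and derivatives of $f$. This gives (A) and (B) if $\hat\gamma_1\ne0$. On $x_1=0$, it is a constant multiple of a derivative of $f$. This suffices if $\hat\gamma_1=0$, since then $\xi_1=0$ in (A) and $\gamma_1=0$ in (B).

*Flat germs.* Restrict an admissible $f$ to a segment $x^0+\tau v$. If the restriction is flat at $\tau_0$, then the germs $f(x^0+(\tau_0\pm1/z)v)\in\mathcal H$ vanish. So the flat points of the segment form an open and closed set. Therefore a function which is flat at $x^0$ vanishes on a ball about $x^0$.

It remains to check the generators. Analytic functions are admissible, since near a point $x^0$ they are atoms with arguments $\frac12+C(x_i-x_i^0)$. For $f\in\mathcal G$, the function $f(x_1^2,\dots,x_n^2)$ is good on $(-1,1)^n$, because it becomes an atom once the coordinates with $\hat\gamma_i=0$ are removed. By (F1) it is admissible. A slight dilation recovers $f$ on $[0,1]^n$.

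The real and imaginary parts of $\phi^\omega_\nu(x^{-2})$ are smooth on $\mathbb R$ and analytic off $0$. At $\hat\gamma=0$ their derivatives take constant values. At $\hat\gamma\ne0$ with limit $0$, they are expressions once $\hat\gamma^{-2}$ is adjoined. Hence these functions are admissible. The theorem follows from (F2) and (F3). $\square$

**Remark 1.4.** The substitution $x^2$ and the reduction to one variable are as in [13]. The spaces $\mathcal T(\hat y)$ follow Wilkie's use of derivations [20]. Step 2⁰ combines the passage from level to level of Malgrange and Ramis [11] with Borel's idea [3] that very small poles need not destroy uniqueness.

## 2. Applications to Kurepa's function, to sums and to proving inequalities

Put $M_a(u)=\mathrm{p.v.}\int_0^\infty e^{-t}t^u\,dt/(t-a)$, which is holomorphic for $\operatorname{Re}u>-1$. For $-1<u<0$, formula (3) gives

$$M_a(u)+e^{-a}\chi_a(u)=\int_0^\infty t^u\,\frac{e^{-t}-e^{-a}}{t-a}\,dt=-e^{-a}\Gamma(u+1)\int_0^1e^{as}s^{-u-1}ds.$$

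Expanding $e^{as}$ and continuing analytically, we obtain

$$M_a(u)=\Gamma(u)\big(1+e^{-a}\phi_{(a,0,0,0)}(u)\big)\qquad(\operatorname{Re}u>0).\tag{7}$$

Since $K=M_1-M_1(0)$, the case $a=1$ is a form of Slavić's formula [16].

**Theorem 2.1.** *Let $\omega:\mathbb R\to\mathbb R$ be analytic with period $1$.*

(i) *The function $K+\omega$ on $[0,\infty)$ is definable in the o-minimal structure $\mathcal P_{e\omega}$. In particular, $K$ is definable in $\mathcal P_0$.*

(ii) *Two such functions with non-constant difference together define $\mathbb Z$.*

(iii) *None of them is definable in the Pfaffian closure of $\mathbb R_{\mathcal G}$.*

**Proof.** By (7), $K+\omega=\Gamma\cdot(1+e^{-1}\phi^{e\omega}_{(1,0,0,0)})-M_1(0)$ on $[1,\infty)$, and on $[0,1]$ the function is analytic. This gives (i). The periods of a non-constant difference form a definable group $\frac1q\mathbb Z$, which gives (ii).

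For (iii) we argue as in [13, Example 2.11]. If $K+\omega$ were definable in that closure, it would be definable in the structure which (i) provides for $K+\omega+\sin2\pi x$. This contradicts (ii). $\square$

**Remark 2.2.** The functions $K+\omega$ are all the real-analytic solutions of the equation in (1). So o-minimality does not single out $K$, even up to an additive constant. By (iii), Theorem 2.1 cannot be obtained from [5] and [17].

For further examples we need a criterion. Call $g$ *summable* if it is holomorphic for large $u$ in a sector $|\arg u|<\pi/2+\varepsilon$ and if, for some integers $N\ge0$, $q\ge1$ and all $n$,

$$\Big|u^{-N}g(u)-\sum_{j<n}g_ju^{-j/q}\Big|\le C^{n+1}\Gamma(1+n/q)\,|u|^{-n/q}.\tag{8}$$

Summable functions are definable in $\mathbb R_{\mathcal G}$ near $+\infty$ by [18, Proposition 2.9]. Call $g$ *summable off poles* if it is meromorphic in such a sector and (8) holds outside discs of any fixed radius about the points of finitely many progressions $\alpha+\mathbb Z$, $\alpha\in\mathbb C$. If such a $g$ has no large poles, it is summable, by the maximum principle.

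Both classes are rings, closed under differentiation and under $u\mapsto du+b$ for positive integers $d$ and real $b$. By the summability of Stirling's series, the functions $\Gamma(u+b)/(u^b\Gamma(u))$ for $b\in\mathbb C$, the functions $d^{-du}\Gamma(du)/\Gamma(u)^d$, their reciprocals, and $\Gamma'/\Gamma-\log u$ are summable.

Let $r$ be rational with $r(\infty)=0$, and let $|c_j|\le1$. Then

$$\sum_{j\ge0}c_j\,r(u\mp1)\cdots r(u\mp j)\tag{9}$$

is summable off poles, and so it is summable for the sign $+$. Indeed, the $j$-th term is at most $C^j/j!$ off the discs, and also on $|u|>2j+C$, where it is holomorphic. Its Laurent remainder of order $n$ is therefore at most $(n+2)\,(C^j/j!)\,((4j+2C)/|u|)^n$. Summing over $j$ gives (8).

**Proposition 2.3.** *Let $S$ be summable off poles, and let $\Psi$ be a finite sum of terms*

$$g(u)\,u^\beta\log^ku\;\chi_a^{(l)}(u-\alpha)\,\Gamma(u)^{-d},\tag{10}$$

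*with $g$ summable, $\beta\in\mathbb R$, $\alpha\in\mathbb C$, $a\ne0$, and integers $k,l\ge0$, $d\ge1$. If $S-\Psi$ has no poles with large real part, then it is definable in $\mathbb R_0$ near $+\infty$.*

**Proof.** Let $\mathcal M$ be the set of those $\Psi$ for which $S'-\Psi$ is definable and has no poles with large real part, for some $S'$ summable off poles. The set $\mathcal M$ contains all $\psi_\nu$. It is a module over the summable functions, and it is closed under differentiation and under $u\mapsto du+b$.

We show that $\mathcal M$ contains (10). Differentiation and induction on $l$ reduce this to $l=0$. A real translation reduces it to $\alpha\in i\mathbb R$. The substitution $t\mapsto t^d$ in (3) gives $\chi_a(u)=\sum_{b^d=a}\chi_b(du)$, and also $d^v\chi_b(v)=\chi_{db}(v)$. Hence (10) is a combination of functions $\psi_\nu(du)$ with summable coefficients.

Thus the given $\Psi$ has a partner $S'$. The difference $S-S'$ has no large poles, so it is summable and definable. $\square$

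**Theorem 2.4.** *Let $h(x)=\lambda^x\prod\Gamma(x+\alpha_i)\big/\prod\Gamma(x+\beta_i)$, where $\lambda>0$ and both finite lists of parameters are invariant under conjugation. Then $\mathcal P_0$ defines a real-analytic function $H$ on some half-line such that*

$$H(x+1)-H(x)=h(x).$$

Every eventually positive hypergeometric term is, for large integers, a constant multiple of such an $h$.

**Proof.** Write $h=\lambda^u\Gamma(u)^du^\beta g(u)$, where $d\in\mathbb Z$, $\beta\in\mathbb R$, and $g^{\pm1}$ satisfy (8) with $N=0$, $q=1$. Then $h$ is definable near $+\infty$.

If $d<0$, take $H=-\sum_{j\ge0}h(u+j)$. By (9), $H/h$ is summable.

If $d>0$, put $H_1=\sum_{j\ge1}h(u-j)$. By (9), $H_1/h$ is summable off poles. Since $H_1(u+1)-H_1(u)=h(u)$, the principal parts of $H_1$ are periodic for large $\operatorname{Re}u$. So they agree with those of a finite linear combination $\chi$ of functions $\chi_1^{(l)}(u-\alpha)$. The quotient $\chi/h$ is a sum of terms (10) with $a=1/\lambda$. By Proposition 2.3 we can take $H=\operatorname{Re}(H_1-\chi)$.

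If $d=0$, choose an integer $n\ge0$ with $\gamma=n-\beta-1>1$. By the Borel–Laplace theorem [1],

$$(u^\beta g)^{(n)}=\int_0^\infty e^{-ut}t^\gamma b(t)\,dt,$$

where $b$ is holomorphic near $0$ and in a sector about $\mathbb R_+$, with exponential growth. Conversely, every such integral is $u^{-\gamma-1}$ times a summable function. Put

$$G(u)=\mathrm{p.v.}\!\int_0^\infty e^{-ut}t^\gamma\frac{b(t)}{\lambda e^{-t}-1}\,dt,$$

so that $\lambda G(u+1)-G(u)=(u^\beta g)^{(n)}$. The fraction is a function of the same type as $b$, plus a multiple of $1/(t-\log\lambda)$ if $\lambda\ge1$. The integral $J$ which corresponds to $1/(t-\log\lambda)$ satisfies $(\lambda^uJ)'=-\Gamma(\gamma+1)\lambda^uu^{-\gamma-1}$. By (F3), $G$ is definable. A suitable $n$-fold antiderivative of $G$, multiplied by $\lambda^u$, is the required $H$; if $\lambda=1$, we also add a polynomial. $\square$

**Theorem 2.5.** *The structure $\mathcal P_0$ defines the following functions of $x$:*

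(i) $\int_0^\infty e^{-t}t^xR(t)\,dt$ *on $[0,\infty)$, for every real rational $R$ without poles on $[0,\infty)$;*

(ii) *for every fixed $a>0$, the incomplete gamma function $\Gamma(x,a)$ and the modified Bessel function $\mathcal K_x(a)$ on $\mathbb R$, and the Bessel function $Y_x(a)$ on $[0,\infty)$.*

**Proof.** All these functions are analytic, so only large $|x|$ matters. Partial fractions and integration by parts reduce (i) to $\Gamma$ and (7). For the incomplete gamma function we use (7), (9) and the classical formulas

$$\Gamma(-x,a)=\frac{a^{-x}e^{-a}M_{-a}(x)}{\Gamma(x+1)},\qquad\Gamma(x,a)=\Gamma(x)-\sum_{j\ge0}\frac{a^{x+j}e^{-a}}{x(x+1)\cdots(x+j)}.$$

Put $B(u,b)=\sum_j b^j/(j!\,(u+1)\cdots(u+j))$. The standard expressions for $\mathcal K_u$ and $Y_u$ through $I_{\pm u}$ and $J_{\pm u}$ read

$$B(-u,b)-\frac{\chi_{-b}(u)B(u,b)}{u\,\Gamma(u)^2}=\frac{(a/2)^u}{\Gamma(u)}\cdot\begin{cases}2\mathcal K_u(a),&b=a^2/4,\\-\pi Y_u(a),&b=-a^2/4.\end{cases}$$

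Proposition 2.3 applies by (9), and $\mathcal K_{-x}=\mathcal K_x$. $\square$

We now return to the method of [10], [2]. Half-lines are brought to segments by $x\mapsto1/x$. Note that $\tilde K=K/\Gamma$ on $[1,\infty)$ is definable in $\mathbb R_\omega$ for the constant $\omega=-eM_1(0)$.

**Theorem 2.6.** *Let $f$ be continuous on a segment.*

(i) *If $f$ is definable in $\mathcal P_\omega$, then the number of intervals of monotonicity of $P-f$ is bounded uniformly over all polynomials $P$ of a given degree.*

(ii) *If $f$ is definable in $\mathbb R_\omega$, then $f\ge0$ exactly when the segment has a finite subdivision with the following property. On each piece $[a,b]$, either $f=0$, or there are rational $n,m\ge0$, a polynomial $P$ and $\delta>0$ such that*

$$\Big|\frac{f(x)}{(x-a)^n(b-x)^m}-P(x)\Big|\le\delta<P(x)\qquad(a<x<b).$$

**Proof.** Statement (i) follows from the monotonicity and uniform finiteness theorems [4]. In (ii), sufficiency is clear. For necessity, subdivide at the finitely many boundary points of the zero set. On a piece where $f$ is not identically zero, rational exponents give $n,m$ for which the quotient extends to a positive continuous function. The Weierstrass theorem gives $P$ and $\delta$. $\square$

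We do not claim that the subdivision can be computed. For a narrower class there is an unconditional algorithm.

**Theorem 2.7.** *Consider terms built from $x$ and rational numbers by field operations and by the functions $\tilde K^{(l)}$, with arbitrary nesting. Assume that the arguments of the $\tilde K^{(l)}$ tend to $+\infty$ and that no denominator is the zero germ. There is an algorithm which decides whether such a term is positive, negative or zero for all large $x$.*

**Proof.** We have $\tilde K(x+1)=1+\tilde K(x)/x$, so the expansion of $\tilde K$ has computable rational coefficients. Suppose that $u_1,\dots,u_r\to+\infty$, that no difference $\hat u_i-\hat u_j$ with $i\ne j$ is an integer, and that each $u_j$ is rational in $x$ and the $\tilde K^{(l)}(u_i)$ with $i<j$.

Then the series $\tilde K^{(l)}(\hat u_j)$ are algebraically independent over $\mathbb R(x)$. Indeed, by induction on $r$, the equations $y_j=u_j$ with denominators cleared form a triangular regular system. It contains no atom with argument $y_r$. By Proposition 1.3(ii), a polynomial relation may be differentiated with respect to such atoms until a non-trivial relation without them remains. This contradicts the induction hypothesis.

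The algorithm works from the inside of the term and keeps such a list. It writes each subterm as a rational function of these independent quantities, which gives a zero test. For a new argument $u$, it computes the constant term $n$ of the series of each $u-u_j$, and tests whether $n\in\mathbb Z$ and $u=u_j+n$. If so, it applies the difference equation. If no $j$ passes the test, it appends $u$ to the list. A non-zero result is expanded until its first non-zero coefficient appears. $\square$

**Remark 2.8.** The independence statement is a counterpart, for several nested arguments, of the differential transcendence of $K$ proved in [12].

Theorem 2.4 concerns equations of the first order, and we close with the question for higher orders.

**Problem 2.9.** *Let a linear difference equation with real polynomial coefficients have a basis of non-oscillating formal solutions. Does it have a basis of solutions near $+\infty$ which is definable in an o-minimal structure?*

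## The Appendix

Here we prove Proposition 1.3. Let $\mathcal R$ be the smallest $\mathbb C$-algebra which contains $z$, $y$, the coefficients and atoms of $E,F$, and $1/\det\partial_yE$, and which is closed under all $\partial/\partial y_i$. Let $I$ be the ideal of those $G\in\mathcal R$ with $\hat G=0$.

### 1⁰ The fixed point equation

Take a large integer $N$, a truncation $y^0$ of $\hat y$ with error $O(z^{-N-1})$, and a real Laurent polynomial matrix $\mathsf M$ with $\mathsf M\,\widehat{\partial_yE}=\mathrm{Id}+O(1/z)$. Put

$$y=y^0+z^{-N}\eta,\qquad T(z,\eta)=\eta-z^N\mathsf M\,E(z,y).$$

For large $N$, each element of $\mathcal R$ has a formal expansion in $\mathbb C[\eta]((1/z))$. By Taylor's formula, the expansion of $T$ is $O(1/z)$.

We shall evaluate the atoms in several ways. We do so only on sets of points $(z,\eta)$, with $|\eta|\le1$ in the maximum norm, on which the atoms are uniformly asymptotic to their formal expansions. Then $T=O(1/z)$. Repeated substitution in $\eta=T$ shows that $y\sim\hat y$ uniformly over all fixed points. Hence each $G\in I$ is uniformly flat at the fixed points.

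If the evaluation is holomorphic on the whole polydisc, then Cauchy's estimates make $T$ a contraction of $|\eta|\le1/2$. The fixed point is then unique and depends holomorphically on parameters. Changing the atoms by at most $\varepsilon$ changes the value of a given $G\in\mathcal R$ there by at most $|z|^C\varepsilon$.

For real $z,\eta$, passing from $\phi_\nu$ to $\phi_\nu^\omega$ changes $T$ by a flat quantity in the $C^1$ norm. So $T$ is again a contraction. This proves existence and uniqueness in (i).

Suppose that two distinct arguments of $\phi$-atoms satisfy $\hat y_i=\hat y_j+n$, with an integer $n\ge0$. Substitute $y_i=y_j+n$ and apply (6) and its derivatives. We get $m$ real expressions in $m-1$ unknowns, with formal Jacobian of rank $m-1$. Choose a regular subsystem. By induction on $m$, its solution annihilates the remaining equation and $F$. By uniqueness it gives the solution of $E=0$, and (i) follows.

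So we may assume that the arguments of the $\phi$-atoms are $y_1,\dots,y_r$, with

$$\hat y_1<\dots<\hat y_r,\qquad \hat y_i-\hat y_j\notin\mathbb Z\quad(i\ne j).$$

Let $d_j\ge1$ be the degree of $\hat y_j$ in $z$. Let $\Pi$ be the union of the finitely many progressions $\alpha+\mathbb Z$ in use. Choose $\theta>0$ so small that $|\arg y_j|<\pi/5$, and $\mathbf k\cdot|\arg w|<\pi/2$ for the atoms $f(w)$ of $E,F$, on the first of the sectors

$$\Sigma_0=\{|\arg z|<4\theta,\ |z|\text{ large}\},\qquad\Sigma=\{z\in\Sigma_0:\arg z>\theta/2\}.$$

For $s\in\mathbb C^r$, evaluate $\phi_\nu^{(l)}(y_j)$ as $(\phi_\nu+s_j\psi_\nu)^{(l)}(y_j)$. Let $G(z,s)$ be the value of $G$ at the fixed point. Then $G(z,0)$ is holomorphic on $\Sigma_0$. By (5), $G(z,s)$ is holomorphic for $|s|\le2$ and $z\in\Sigma_0\setminus Z$, where

$$Z=\{z:\operatorname{dist}(y_j^0(z),\Pi)\le2|z|^{-N}\text{ for some }j\le r\}.$$

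These domains do not depend on $G$, and $Z$ does not meet $\Sigma$. The choice $s=\mathbf1=(1,\dots,1)$ reads $\phi_\nu$ as $S_\nu$.

### 2⁰ A Watson lemma with poles

*We prove that $G(z,\mathbf1)=0$ on $\Sigma$ for every $G\in I$.*

For each atom $f(w)$ of $E,G$ and each $\mathbf k$ in its set $\Lambda$, there is $\ell\ge0$ such that

$$|w|^{\mathbf k}\asymp|z|^{-\ell},\qquad\mathbf k\cdot|\arg w|\le\ell|\arg z|+o(1).$$

Let $\ell_1<\dots<\ell_b$ be the positive values of $\ell$, and put $\ell_{b+1}=\infty$. Fix $\kappa'>\pi/2$ smaller than all the angles $\kappa$ involved. By the identity theorem we may decrease $\theta$, so we assume $4\theta<1$ and $4\theta\ell_i<1$ for $i\le b$.

In the variable $\zeta=\log z$ put

$$\Delta(\sigma)=\{|\zeta-\sigma-2i\theta|\le\theta\},\qquad\mathfrak m(\sigma)=-\log\max_{\Delta(\sigma)}|G(e^\zeta,\mathbf1)|.$$

Suppose that the claim fails. Then $\mathfrak m(\sigma)$ is finite for all large $\sigma$.

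**a) The first estimate.** After the substitution $z=t^{-2}$, the atoms with $s=0$ are Gevrey functions of real $(t,\eta)$ near $0$. Gevrey functions are closed under composition, division by $t$ and implicit functions [7]. Hence $G(z,0)$ is a flat Gevrey function of $t$. So $|G(z,0)|\le\exp(-z^{\ell_0})$ for large real $z$, with some $0<\ell_0<\min\{1,\ell_1\}$.

The two-constants theorem in $\Sigma_0$ transfers this estimate to $\Delta(\sigma)$. Moreover, $G(z,\mathbf1)-G(z,0)=O(e^{-|z|})$ on $\Sigma$ by (5). Therefore

$$\mathfrak m(\sigma)\ge c\,e^{\ell_i\sigma}\quad\text{for large }\sigma\tag{11}$$

holds with $i=0$. We now assume (11) for some $i\le b$ and improve it.

**b) Harmonic measure.** Fix $\pi\ell_i/(2\kappa')<\lambda'<\lambda<\ell_i$. Consider the rectangle

$$Q=[\sigma-1,\sigma+L+1]\times[-\kappa'/\ell_i,\kappa'/\ell_i].$$

Let $h$ be harmonic in $Q\setminus\Delta(\sigma+L)$, equal to $1$ on the circle and to $0$ on $\partial Q$. On the segment $\operatorname{Re}\zeta=\sigma+L-1$, $|\operatorname{Im}\zeta|\le\pi/(2\lambda')$, we have $h\ge c$, independently of $L\ge2$ and $\sigma$. Comparison with

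$$\sinh\big(\lambda'(\operatorname{Re}\zeta-\sigma+1)\big)\cos(\lambda'\operatorname{Im}\zeta)\big/\sinh(\lambda'L)$$

gives $h\ge ce^{-\lambda'L}$ on $\Delta(\sigma)$. Fix $L$ so large that $h\ge4e^{-\lambda L}$ there. From now on $\sigma\to\infty$.

**c) A weight for the poles.** Let $\varpi(u)=\prod_\alpha\sin\pi(u-\alpha)$, the product being over the progressions in $\Pi$. For large $u$ we have $|\varpi(u)|\le e^{C|u|}\min\{1,\operatorname{dist}(u,\Pi)\}$. On $Q\times\{|\eta|\le1\}$ define the plurisubharmonic function

$$W=\sum_{j\le r}\frac{C_1\log|\varpi(y_j)|}{\sigma e^{d_j\sigma}}.$$

Since $|y_j|\asymp e^{d_j\sigma}$, each summand is at most $O(1/\sigma)$. Where $W\ge-1$, each summand is therefore at least $-2$. If the constant $C_1$ is large, this gives $\operatorname{dist}(y_j,\Pi)\ge|y_j|^{-c|y_j|}$, with the constant $c$ of Proposition 1.2(b).

By (2), over $Q$ the arguments of the atoms $f(w)$ lie in $\Omega_p$ for $p=\lfloor ce^{\ell_{i+1}\sigma}\rfloor$. If $i=b$, they lie in every $\Omega_p$. Evaluate each $f$ as its $p$-th partial sum, or as itself if $i=b$, and evaluate $\phi_\nu$ as $S_\nu$. This evaluation is permitted on $\{W\ge-1\}$. Denote the resulting functions by $T^*$ and $G^*$.

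Over the two discs there are no poles, so the fixed point is unique. There $|G^*-G(z,\mathbf1)|\le\exp(-c'e^{\ell_{i+1}\sigma})$ for some $c'>0$.

**d) The maximum principle.** Let $X$ be the set $\{\eta=T^*\}$ inside the open set

$$\{\zeta\in\operatorname{int}Q\setminus\Delta(\sigma+L),\ \ |\eta|<1,\ \ W>-1\}.$$

It is given by $m$ equations in $m+1$ variables, so it has no isolated points. By 1⁰, its closure avoids $|\eta|=1$, and $|G^*|\le1$ on it. Put

$$\mu=\min\{\mathfrak m(\sigma+L),\,c'e^{\ell_{i+1}\sigma}\},\qquad V=\log|G^*|+\mu W+\tfrac12\mu h.$$

Note that $\mu\to\infty$. At each boundary point of $X$, one of the following holds:

- $h=0$;
- $W=-1$;
- $\zeta\in\partial\Delta(\sigma+L)$, and then $|G^*|\le2e^{-\mu}$.

In every case $V\le O(\mu/\sigma)$. The maximum principle for plurisubharmonic functions on analytic sets gives the same bound on $X$.

Over $\Delta(\sigma)$ we have $W\ge0$. Hence $\log|G^*|\le-2e^{-\lambda L}\mu+O(\mu/\sigma)$ at the fixed points there. It follows that, for all large $\sigma$,

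$$\mathfrak m(\sigma)\ge e^{-\lambda L}\min\{\mathfrak m(\sigma+L),\,c'e^{\ell_{i+1}\sigma}\}.$$

Iterating $n$ times and using $\lambda<\ell_{i+1}$, we obtain

$$\mathfrak m(\sigma)\ge\min\{e^{-n\lambda L}\mathfrak m(\sigma+nL),\ c'e^{-\lambda L}e^{\ell_{i+1}\sigma}\}.$$

The first entry tends to infinity with $n$, by (11) and $\lambda<\ell_i$. So (11) holds for $i+1$. At $i=b$ we get $\mathfrak m(\sigma)=\infty$, a contradiction.

### 3⁰ Removal of the poles

For a $\phi$-atom $v$ define a derivation of $\mathcal R$ by

$$D_vG=\partial_vG-\partial_yG\,(\partial_yE)^{-1}\partial_vE.$$

Fix $z$, and add $\tau q_{j\nu}$ to the function used for $\phi_\nu$ at $y_j$. Here $|\tau|\le2$ and $q_{j\nu}$ is holomorphic and small enough for 1⁰ to apply. At the fixed point,

$$\frac{dG}{d\tau}=\sum_{v=\phi_\nu^{(l)}(y_j)}q_{j\nu}^{(l)}(y_j)\,D_vG.\tag{12}$$

This gives a *variation principle*: if $D_vI\subset I$ for all the varied atoms, and all $G\in I$ vanish at $\tau=0$, then they vanish for all $\tau$. Indeed, by (12), every $\tau$-derivative of $G\in I$ is a combination of values of elements of $I$ with holomorphic coefficients.

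Let $s^j=(0,\dots,0,1,\dots,1)$, with $j-1$ zeros. Assume that

$$G(z,s^j)=0\ \text{ on }\Sigma\quad\text{for all }G\in I.\tag{13}$$

By 2⁰ this holds for $j=1$. *We prove that $D_vI\subset I$ for all atoms $v=\phi_\nu^{(l)}(y_j)$.* The variation principle with $q_{j\nu}=-\psi_\nu$ then gives (13) for $j+1$.

Suppose that $G\in I$ and that $A_{\nu l}=D_{\phi_\nu^{(l)}(y_j)}G\notin I$ for some $\nu,l$. Take such a pair with the largest $l$, say $l_0$, and let $\alpha$ be the shift in its index. Let $y(z)$ be the solution for $s=0$. For large $n$, let $z_n$ be the solution of $y_j(z_n)=n+\alpha$ near the positive axis. Put $R=|z_n|\asymp n^{1/d_j}$.

**a) Separation of the poles.** There is $N_0$, depending only on $\hat y$, such that the following holds for a set of $n$ of density one:

$$\operatorname{dist}(y_i(z_n),\Pi)\ge n^{-N_0}\quad\text{whenever }j<i\le r\text{ and }\hat y_i/\hat y_j\to1.\tag{14}$$

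To see this, put $\delta_n=(y_i-y_j)(z_n)$. If $\hat y_i-\hat y_j$ is bounded, then $\delta_n$ has a real limit. Either this limit is not an integer, or $\delta_n$ differs from it by a quantity of exact order $n^{-c}$. In both cases (14) holds for all large $n$.

Otherwise $\operatorname{Re}\delta_n\asymp n^\varepsilon$ and $\operatorname{Re}(\delta_{n+1}-\delta_n)\asymp n^{\varepsilon-1}$, with $0<\varepsilon<1$. Then only $O(x^\varepsilon)$ integers $n\le x$ have $\operatorname{Re}\delta_n$ within $1/n$ of an integer. Since all points of $\Pi$ have integer real part, (14) follows.

We keep only such $n$. We assume that $N$ was chosen large compared with $N_0d_r$ and $d_r$.

**b) The contour.** The part of $Z\cap\Sigma_0$ in $R/2\le|z|\le2R$ is covered by discs of total diameter $O(R^{1-N})$. So some circle $C_n$ about $z_n$, with radius between $R^{-N/2}$ and $2R^{-N/2}$, avoids $Z$. So does some vertical segment joining $C_n$ to $\Sigma$. By analytic continuation, (13) holds on $C_n$.

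For $z\in C_n$, $|\eta|\le1$ and $j\le i\le r$, estimate (5) gives

$$|\psi_\nu^{(l)}(y_i)|\le|y_i|^{-(1-o(1))|y_i|}\le n^{-(1-o(1))n}.$$

Hence $G(z,\tau s^j)$ is holomorphic and $O(R^C)$ for $|\tau|\le n^{3n/4}$. Cauchy's estimates and (12) give, on $C_n$,

$$0=G(z,0)+\sum_{i\ge j}\sum_{\nu,l}\psi_\nu^{(l)}(y_i(z))\,\big(D_{\phi_\nu^{(l)}(y_i)}G\big)(z,0)+O(n^{-4n/3}).\tag{15}$$

The terms of (15) behave as follows.

- Terms with $\lim\hat y_i/\hat y_j>1$ are $O(n^{-(1+\varepsilon)n})$ for some $\varepsilon>0$.
- Terms with $i>j$ and $\hat y_i/\hat y_j\to1$ are holomorphic inside $C_n$, by (14). So are $G(z,0)$ and the terms with $i=j$ whose shift is not $\alpha$.
- If $A_{\nu l}\in I$, then $A_{\nu l}(z,s^j)=0$ on $C_n$. Cauchy's estimate gives $A_{\nu l}(z,0)=O(R^Cn^{-3n/4})$, so the corresponding term is $O(n^{-4n/3})$.

**c) The residue.** Multiply (15) by $(y_j(z)-n-\alpha)^{l_0}y_j'(z)$ and integrate over $C_n$. With a smaller $\varepsilon>0$, we get

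$$\sum_\nu A_{\nu l_0}(z_n,0)\,\rho_\nu(n)=O(n^{-(1+\varepsilon)n}).$$

The sum is over the non-empty set of indices $\nu=(a,\alpha,\beta,k)$ with the chosen shift and with $A_{\nu l_0}\notin I$. After multiplication by $\Gamma(n+\alpha)$ this reads

$$\sum_\nu(c_\nu+o(1))\,a^nn^{\beta+q_\nu}\log^kn=O(n^{-\varepsilon n}),\qquad c_\nu\ne0,\quad q_\nu\in\mathbb Q.$$

Keep the terms for which $(|a|,\beta+q_\nu,k)$ is lexicographically largest. They have the same $\beta$, since $\beta$ is a representative modulo $\mathbb Q$. So their numbers $a$ are distinct. For these terms, the bounded sequence $\sum c_\nu(a/|a|)^n$ tends to $0$ on a set of density one. But its mean square is $\sum|c_\nu|^2>0$. This contradiction proves the claim.

By induction on $j$, we have $D_vI\subset I$ for every $\phi$-atom $v$, and $G(z,0)=0$ on $\Sigma_0$ for every $G\in I$. If $v$ does not occur in $E$, then $D_v=\partial_v$. This proves (ii).

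### 4⁰ The periodic term

Fix a large real $z$, and let $\tilde y$ be the solution of the system read with $\phi_\nu^\omega$. Let $q_{j\nu}$ be the Taylor polynomial of $\phi_\nu^\omega-\phi_\nu$ at $\tilde y_j$, of degree equal to the highest order of a $\phi$-atom in $E,F$. Its coefficients are flat in $z$, so 1⁰ applies to the evaluation $\phi_\nu+\tau q_{j\nu}$.

By 3⁰ and the variation principle, $F$ vanishes at the fixed point for every $|\tau|\le2$. For $\tau=1$ that fixed point is $\tilde y$, and the atoms of $E,F$ take the same values there as with $\phi^\omega_\nu$. Hence $F$ vanishes at $\tilde y$. This completes the proof of (i). $\square$
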